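# Removing the saturation of smoothing splines by a design-dependent nonconvex loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shang (2010) stated optimal rates for smoothing spline M-estimates of order $m$ under arbitrarily high smoothness. Squared error cannot give these rates, because it saturates at smoothness $2m$. We ask whether another loss can, if it is additive over the observations but may be nonconvex and may depend on the design. For $m\ge2$, we show that such a smoothing spline can imitate least squares over any finite class of uniformly bounded, uniformly Lipschitz functions. The error does not depend on the size of the class, and is $o_p(n^{-1/2})$ for regular random designs. For equispaced designs and functions with bounded $m$th derivative, the construction has accuracy $n^{-m}$, which is optimal for constructions of its type. Under sub-Gaussian errors, optimal rates follow for every sufficiently high smoothness: in $L^2$ for random designs, and in Sobolev norms of order up to $m-1/2$ for equispaced designs. For $m=1$ the answer is negative. If the errors have finite Fisher information and the largest minimizer is used, no loss improves on $n^{-2/5}$ for quadratic regression functions, outside a null set.

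**AMS subject classifications:** Primary 62G08; secondary 62G20, 41A15.

**Keywords and phrases:** Smoothing spline, M-estimate, saturation, nonconvex loss, optimal convergence rate, Sobolev spaces.

## 1. Introduction

Suppose that we observe
$$Y_i=\theta_0(X_i)+e_i,\qquad i=1,\dots,n, \tag{1.1}$$
with $X_i\in\mathbb I=[0,1]$ and iid errors independent of the design. A smoothing spline M-estimate of order $m$ is a minimizer $\hat\theta$ over $H^m(\mathbb I)$ of
$$\sum_{i=1}^n\ell_i(Y_i,\theta(X_i))+\lambda J(\theta),\qquad J(\theta)=\int(\theta^{(m)})^2. \tag{1.2}$$
The usual choice is $\ell_i(y,t)=\rho(y-t)$ for a fixed function $\rho$.

Building on Cox and O'Sullivan (1990), Shang (2010, Theorem 3.1 and Remark 3.1) studied losses with a Lipschitz derivative. For $\theta_0$ of smoothness $md$, with $d$ any sufficiently large number, he stated the optimal rate
$$n^{-m(d-b)/(2md+1)} \tag{1.3}$$
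in the Sobolev norm of order $mb$, where $1/(2m)<b<1-1/(2m)$. However, the bias bound (B.7) in that paper needs $d\le2+b$. For larger $d$, a single eigenfunction with positive eigenvalue contributes a term of order $(\lambda/n)^2$, which exceeds the stated bound $(\lambda/n)^{d-b}$.

For squared error this obstruction is the known saturation effect: smoothness beyond $2m$ does not improve the $L^2$ rate $n^{-2m/(4m+1)}$. See Rice and Rosenblatt (1983), Neubauer (1997), and the lower bound for general kernels of Li, Zhang and Lin (2023). Kalogridis (2020) attained the same rate with convex nonsmooth losses, under boundary conditions, and Kalogridis (2026) gave upper bounds for general kernels. The standard remedies change the penalty or iterate the estimate, as in Beugnot, Mairal and Rudi (2021). We know of no result showing that an additive loss alone can remove saturation.

In this paper we keep the penalty $J$ and let the losses $\ell_i$ be arbitrary functions, chosen from the design before the responses are seen. Each loss still sees only one response and one fitted value, so different observations interact only through $J$. We prove three things.

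1. For $m\ge2$, adding a piecewise linear function $V_i(t)$ to each loss can confine the estimate to small perturbations of any prescribed finite class of bounded Lipschitz functions. For equispaced designs and functions with bounded $m$th derivative, we find the best possible order of the perturbation, $n^{-m}$.
2. For $m\ge2$ and sub-Gaussian errors, saturation therefore disappears. For equispaced designs, (1.3) is attained for all $d>1+1/(2m)$ and $0\le b\le1-1/(2m)$. For regular random designs we obtain the case $b=0$.
3. For $m=1$, with errors of finite Fisher information and ties resolved by taking the largest minimizer, saturation holds for every choice of losses.

The losses that we construct are nonconvex, are not functions of $y-t$ alone, and are not meant for computation. Their purpose is to determine what the penalty itself rules out.

Section 2 gives the notation and assumptions, Section 3 the main results, and Section 4 two examples. Section 5 describes the construction, and Section 6 lists open questions. The proofs are in Appendices A and B.

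## 2. Notation and assumptions

Let $x_1<\dots<x_n$ be the ordered design, with the responses relabelled accordingly, and let $n>m$. The mesh $\delta$ is the largest gap in the sequence $0,x_1,\dots,x_n,1$. Write $J(\theta,v)=\int\theta^{(m)}v^{(m)}$, the integral being over the interval under consideration.

We use $\|\cdot\|_{sup}$ for the essential supremum norm and $\|\cdot\|_{H^r}$ for the Sobolev norm of order $r\ge0$. The Euclidean and $\ell^1$ norms of vectors are $|\cdot|$ and $|\cdot|_1$. Inside these norms, a function stands for its vector of values at the design. The positive constants $c,C$ may change from line to line.

Throughout, $\lambda>0$ and the losses $\ell_i:\mathbb R^2\to\mathbb R$ may depend on $n$ and on the design, but not on the responses. We consider two designs.

**Assumption A.1.** *The $X_i$ are iid, with a density bounded away from zero and infinity on $\mathbb I$.*

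**Assumption A.1′.** *$X_i=i/n$.*

Under either assumption, $\delta\le(\log n)^2/n$ with probability tending to one. The upper bounds use the following condition.

**Assumption A.2.** *For some $\sigma>0$, $E\exp(te_1)\le\exp(\sigma^2t^2/2)$ for all real $t$.*

The statistical lower bound uses two further conditions.

**Assumption A.3.** *The errors have an absolutely continuous density with finite Fisher information for location.*

**Assumption A.4.** *The estimate $\hat\theta$ is measurable. With probability tending to one, (1.2) has a pointwise largest minimizer and $\hat\theta$ equals it.*

Centered Gaussian errors satisfy A.2 and A.3. A unique minimizer is in particular the largest one. Some rule for ties is needed, since an unrestricted choice among minimizers could itself make use of all the data.

## 3. Main results

### 3.1. Prescribing the set of minimizers

For functions $V_1,\dots,V_n:\mathbb R\to\mathbb R$, put
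$$\Phi(\theta)=J(\theta)+\sum_{i=1}^nV_i(\theta(x_i)).$$
Let $\kappa=(2m-1)/(4m-3)$, and note that $\kappa>1/2$.

**Theorem 3.1.** *Let $m\ge2$. There are $C,\delta_0>0$, depending only on $m$, with the following property. Fix a design with $\delta\le\delta_0$, and any finite number of functions $g_1,\dots,g_M$ satisfying one of these conditions:*

*(i) each $g_a$ is $1$-Lipschitz and $\|g_a\|_{sup}\le1$;*

*(ii) $x_i=i/n$, each $g_a$ belongs to $H^m$, and $\|g_a^{(m)}\|_{sup}\le1$.*

*Then there are continuous piecewise linear functions $V_i$ such that $\Phi$ has exactly $M$ minimizers $\theta_1,\dots,\theta_M$, and*
$$\|\theta_a-g_a\|_{sup}\le C\delta^\kappa\qquad\text{in case (i)}, \tag{3.1}$$
$$\|\theta_a^{(k)}-g_a^{(k)}\|_{sup}\le Cn^{k-m},\quad 0\le k\le m,\qquad\text{in case (ii)}. \tag{3.2}$$

*Furthermore, let $\rho:\mathbb R\to\mathbb R$ be convex, and take*
$$\ell_i(y,t)=\rho(y-t)+\lambda V_i(t). \tag{3.3}$$
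*If $\lambda$ is large enough, then for all responses with $\max_i|Y_i|\le n$, the minimizers of (1.2) are exactly those $\theta_a$ that minimize $\sum_i\rho(Y_i-\theta_a(x_i))$.*

The bounds do not involve $M$. The next result shows that the order $n^{-m}$ in (3.2) cannot be improved, even for two polynomials.

**Theorem 3.2.** *Let $m\ge1$. Let $z$ be the midpoint and $h$ the length of a gap $[x_i,x_{i+1}]$. Put $g_1=0$ and $g_2(x)=(x-z)^m/m!$. For arbitrary functions $V_1,\dots,V_n$, any two minimizers $\theta_1,\theta_2$ of $\Phi$ satisfy*
$$\max_{a=1,2}\|\theta_a-g_a\|_{sup}\ge ch^m,$$
*where $c>0$ depends only on $m$.*

### 3.2. Convergence rates

**Theorem 3.3.** *Let $m\ge2$ and $B>0$, and let Assumption A.2 hold. Suppose that either*

*(i) Assumption A.1 holds, $s>3/2$ and $r=0$; or*

*(ii) Assumption A.1′ holds, $s>m+1/2$ and $0\le r\le m-1/2$.*

*Then there are $\lambda$ and losses (3.3) with $\rho(u)=u^2$, depending only on $m,s,B$ and the design, such that any minimizer $\hat\theta$ of (1.2) satisfies*
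$$\sup_{\|\theta_0\|_{H^s}\le B}P\Big(\|\hat\theta-\theta_0\|_{H^r}>Cn^{-(s-r)/(2s+1)}\Big)\longrightarrow0$$
*for some constant $C$.*

This is the optimal rate of Stone (1982). With $s=md$ and $r=mb$, it is (1.3).

For $m=1$ the situation is different. Fix a smooth function $\omega$ equal to one on $[1/4,3/4]$, and put
$$\theta_\beta(x)=\omega(x)(\beta_0+\beta_1x+\beta_2x^2),\qquad\beta\in\mathbb R^3.$$
Write $P_\beta$ for the law of the data when $\theta_0=\theta_\beta$.

**Theorem 3.4.** *Let $m=1$, and let the losses and $\lambda$ be arbitrary. Suppose that A.1 or A.1′ holds, that A.3 holds, and that A.4 holds under every $P_\beta$. Then, for every probability density $\pi$ on $\mathbb R^3$,*
$$\lim_{c\downarrow0}\ \limsup_{n\to\infty}\int P_\beta\big(\|\hat\theta-\theta_\beta\|_{L^1}\le cn^{-2/5}\big)\,\pi(\beta)\,d\beta=0.$$
*In particular, the set of $\beta$ at which $\|\hat\theta-\theta_\beta\|_{L^1}=o_p(n^{-2/5})$ has Lebesgue measure zero.*

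**Remark 3.1.** The function $\omega$ may vanish near the endpoints, so Theorem 3.4 does not describe a boundary effect. Its rate is the saturation rate of squared error for $m=1$.

**Remark 3.2.** The splines $\theta_a$ in Theorem 3.1 have distinct vectors of fitted values. If the errors have a density, least squares ties among them have probability zero, so the estimate in Theorem 3.3 satisfies A.4. Thus, for Gaussian errors, the two theorems concern the same class of procedures. Within that class, saturation can be removed if and only if $m\ge2$.

**Remark 3.3.** The proofs of Theorems 3.2 and 3.4 exchange pieces of two minimizers. This device comes from the crossing lemmas of Aubry and Le Daeron (1983) and Mather (1991). The dichotomy also has an analogue in homogenization. Limits of scalar diffusion energies obey a maximum principle, whereas limits of elastic energies can be nearly arbitrary (Camar-Eddine and Seppecher, 2003).

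## 4. Examples

**Example 4.1.** Take $m=2$, the case of Corollary 3.2 in Shang (2010). Under A.1′ and A.2, Theorem 3.3 gives a cubic smoothing spline with
$$\|\hat\theta-\theta_0\|_{H^{2b}}=O_p\big(n^{-2(d-b)/(4d+1)}\big),\qquad0\le b\le3/4,$$
on any given ball of $H^{2d}$, for any given $d>5/4$.

**Example 4.2.** A cubic smoothing spline can also be first-order equivalent to polynomial regression of any fixed degree $k$. Assume A.2 and either design. Let $\theta_0$ be a polynomial of degree at most $k$ with coefficients in $(-1,1)$.

After rescaling by a constant, apply Theorem 3.1(i) with $\rho(u)=u^2$ to the polynomials with coefficients in $[-1,1]\cap n^{-1}\mathbb Z$. Then $\log M=O(\log n)$ and $\max_a|\theta_a-g_a|=O_p(n^{-c})$. Let $\tilde g$ be the ordinary least squares polynomial and $\tilde e$ its residual vector. Orthogonality gives
$$|Y-\theta_a|^2=|\tilde e|^2-2\tilde e^{\,T}(\theta_a-g_a)+|\theta_a-\tilde g|^2.$$
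By the sub-Gaussian maximal inequality, the middle term is $o_p(1)$ uniformly in $a$. Also $\min_a|\theta_a-\tilde g|=o_p(1)$. The selected index $\hat a$ therefore satisfies $|g_{\hat a}-\tilde g|=o_p(1)$, and equivalence of norms on polynomials gives
$$\|\hat\theta-\tilde g\|_{sup}=o_p(n^{-1/2}).$$

## 5. Theoretical framework

In this section $m\ge2$.

### 5.1. Splines and the penalty matrix

By a *spline* we mean a $C^{2m-2}$ function on $\mathbb R$ that is piecewise polynomial of degree at most $2m-1$. If $S$ is a spline and $S^{(m)}$ has compact support, integration by parts gives
$$J(S,v)=(-1)^m\sum_{\text{knots }x}\{S^{(2m-1)}(x+)-S^{(2m-1)}(x-)\}\,v(x). \tag{5.1}$$
Such a spline is called *natural* if its knots are design points.

Among functions taking values $t\in\mathbb R^n$ at the design, $J$ is uniquely minimized by the natural interpolating spline (see Wahba, 1990). The minimum is $t^TQt$ for a positive semidefinite matrix $Q$. By (5.1), $(Qt)_i$ is $(-1)^m$ times the jump at $x_i$ of the $(2m-1)$th derivative of this spline.

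We also need an elementary inequality. Suppose that $|\theta|\le B$ at $m$ points of an interval of length $h$, and that these points are at least $h/(2m)$ apart. Subtracting the interpolating polynomial and using Rolle's theorem gives, on that interval,
$$|\theta'|\le C\{B/h+h^{m-3/2}J(\theta)^{1/2}\}. \tag{5.2}$$

### 5.2. Scaffolds

The construction has two stages. We first create a large family of splines among which the penalty is exactly indifferent. We then write the label $a$ into a very small perturbation of the fitted values, and use the penalty to make all design points carry the same label.

A set $\mathcal W$ of natural splines is a *scaffold* if there is a set $Z\subset\{1,\dots,n\}$, containing no two consecutive indices, such that:

- **(S1)** $J$ has a constant value $J_0$ on $\mathcal W$. If $\theta\in H^m$ and $\theta(x_i)\in\{W(x_i):W\in\mathcal W\}$ for every $i$, then $J(\theta)\ge J_0$, with equality only if $\theta\in\mathcal W$.
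- **(S2)** For $i\notin Z$, the jump of $W^{(2m-1)}$ at $x_i$ is determined by $W(x_i)$, as $W$ ranges over $\mathcal W$.
- **(S3)** A member of $\mathcal W$ is determined by its values at the points $x_i$ with $i\notin Z$.

**Proposition 5.1.** *Let $W_1,\dots,W_M$ belong to a scaffold, with repetitions allowed. There are distinct natural splines $\theta_a$, arbitrarily close to $W_a$ in $C^m(\mathbb I)$, continuous piecewise linear functions $V_i$, and a number $c_*>0$, such that $\Phi(\theta_a)=J_0$ for every $a$ and*
$$\Phi(\theta)\ge J_0+c_*\min_a|\theta-\theta_a|_1,\qquad\theta\in H^m. \tag{5.3}$$

The next two propositions supply scaffolds. Their constants depend only on $m$.

**Proposition 5.2.** *Every design with sufficiently small mesh $\delta$ has a scaffold with the following property. For each $1$-Lipschitz $g$ with $\|g\|_{sup}\le1$, some member $W$ satisfies $\|W-g\|_{sup}\le C\delta^\kappa$.*

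**Proposition 5.3.** *For large $n$, the design $x_i=i/n$ has a scaffold with the following property. For each $g\in H^m$ with $\|g^{(m)}\|_{sup}\le1$, some member $W$ satisfies $\|W^{(k)}-g^{(k)}\|_{sup}\le Cn^{k-m}$ for $0\le k\le m$.*

Proposition 5.3 approximates $g$ by choosing only the signs of pieces of the $m$th derivative. This is the idea of one-bit quantization (Daubechies and DeVore, 2003), and we choose the signs by the rounding argument of Beck and Fiala (1981). The main work is to prove the exact minimality in (S1).

## 6. Conclusion and future work

Among additive losses chosen from the design, and under the assumptions above, the first-derivative penalty forces saturation and no higher-order penalty does.

Three questions remain open. We do not know whether, for $m\ge2$, a nonconvex loss of the form $\rho_n(y-t)$ can remove saturation under Gaussian errors. For irregular designs we do not claim that the exponent $\kappa$ is optimal, and we have not obtained (1.3) for random designs in the range $b>1/(2m)$. Finally, our scaffolds are one-dimensional, and thin plate splines would need a different construction.

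## Appendix A: Proofs of the results in Section 3

**Proof of Theorem 3.1.** Approximate each $g_a$ by a member $W_a$ of the scaffold in Proposition 5.2 or 5.3, and apply Proposition 5.1. This gives (3.1) or (3.2). Every minimizer of $\Phi$ is a natural spline, so by (5.3) the minimizers are exactly the $\theta_a$.

Let $C'$ bound the absolute values of the subgradients of $\rho$ at all points $y-\theta_a(x_i)$ with $|y|\le n$. Given $\theta$, let $a$ attain the minimum in (5.3). By convexity, the criterion (1.2) at $\theta$ is at least
$$\sum_i\rho(Y_i-\theta_a(x_i))+\lambda J_0+(\lambda c_*-C')|\theta-\theta_a|_1.$$
The first two terms are the criterion at $\theta_a$. Any $\lambda>C'/c_*$ therefore has the required property. □

Constant bounds other than one on the $g_a$ are handled by rescaling. The choices in Appendix B can be made from finite or countable lists, so $V_i$ and $\lambda$ can be taken measurable in the design.

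**Proof of Theorem 3.2.** Put $\Delta=\theta_2-\theta_1$. Let $v\in H^m$ equal $0$ to the left of the gap and $\Delta$ to its right. At each design point, the pair $(\theta_1+v,\theta_2-v)$ takes the same two values as $(\theta_1,\theta_2)$, possibly exchanged. Hence
$$0\le\Phi(\theta_1+v)+\Phi(\theta_2-v)-\Phi(\theta_1)-\Phi(\theta_2)=2\int_{x_i}^{x_{i+1}}v^{(m)}(v-\Delta)^{(m)}. \tag{A.1}$$

Rescale the gap to $[0,1]$ and divide all functions by $h^m$. Then $g_2$ becomes $G(x)=(x-1/2)^m/m!$. For $\psi\in C_c^\infty(0,1)$ and $v_0=G1_{(1/2,1]}+\psi$,
$$\int_0^1v_0^{(m)}(v_0-G)^{(m)}=J(\psi)-2\psi^{(m-1)}(1/2).$$
Fix a small $\psi$ that makes this negative.

Let $\chi$ be smooth, equal to zero near $0$ and to one near $1$. Then $v=v_0+\chi(\Delta-G)$ is admissible in (A.1), and it violates that inequality if $\Delta-G$ is small in $C^m[0,1]$. On the gap, $\Delta-G$ is a polynomial of degree less than $2m$. By equivalence of norms, its supremum norm is therefore bounded below by a constant depending only on $m$. □

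**Proof of Theorem 3.3.** Put $\epsilon=n^{-s/(2s+1)}$. For $s>1/2$, a ball of $H^s(\mathbb I)$ contains an $\epsilon$-net $g_1,\dots,g_M$ in the supremum norm with $\log M\le C\epsilon^{-1/s}=Cn\epsilon^2$ (Birman and Solomjak, 1967). By Sobolev embedding, the corresponding case of Theorem 3.1 applies to this net.

With probability tending to one, $\max_a\|\theta_a-g_a\|_{sup}\le\epsilon$ and $\max_i|Y_i|\le n$. On this event $\hat\theta=\theta_{\hat a}$ is a least squares choice among the $\theta_a$. Fix $a_0$ with $\|g_{a_0}-\theta_0\|_{sup}\le\epsilon$. Then
$$|\hat\theta-\theta_0|^2\le|\theta_{a_0}-\theta_0|^2+2e^T(\hat\theta-\theta_{a_0}).$$
Conditionally on the design, A.2 and a union bound show that
$$e^T(\theta_a-\theta_{a_0})\le C\sqrt n\,\epsilon\,|\theta_a-\theta_{a_0}|\quad\text{for all }a,$$
with probability at least $1-\exp(-n\epsilon^2)$. It follows that $|\hat\theta-\theta_0|\le C\sqrt n\,\epsilon$, and hence $|g_{\hat a}-\theta_0|\le C\sqrt n\,\epsilon$.

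In case (i), the functions $u_a=g_a-\theta_0$ are nonrandom and uniformly bounded. Bernstein's inequality gives
$$P\big(|u_a|^2\le nEu_a(X_1)^2/2\big)\le\exp\{-cnEu_a(X_1)^2\}.$$
Take a union bound over the indices with $Eu_a(X_1)^2\ge C_1\epsilon^2$, for a large constant $C_1$. With probability tending to one, we obtain $\|g_{\hat a}-\theta_0\|_{L^2}\le C\epsilon$. This proves (i).

In case (ii), the same $L^2$ bound follows from
$$\big|\,\|u\|_{L^2}-n^{-1/2}|u|\,\big|\le\|u'\|_{sup}/n.$$
Apply the interpolation inequality $\|u\|_{H^r}\le C\|u\|_{L^2}^{1-r/s}\|u\|_{H^s}^{r/s}$ to $g_{\hat a}-\theta_0$. Apply it also to $\theta_{\hat a}-g_{\hat a}$, with $m$ in place of $s$. By (3.2),
$$\|\hat\theta-\theta_0\|_{H^r}\le C\epsilon^{1-r/s}+Cn^{r-m}.$$
The last term is $O(n^{-1/2})$. All the bounds are uniform over the ball. □

**Proof of Theorem 3.4.** Put $w=n^{-1/5}$. Choose $N=\lfloor1/(8w)\rfloor$ disjoint windows $(z-2w,z+2w)$ inside $[1/4,3/4]$. Fix one of them, call it $I$, and let $g(x)=w^2-(x-z)^2$.

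*Claim.* Suppose that two data sets have the same design and the same responses in $I$, and have largest minimizers $\theta$ and $\tilde\theta$. Then
$$\int_I|\tilde\theta-\theta-\alpha g|\ge\alpha w^3/2\quad\text{for every }\alpha>0. \tag{A.2}$$

Indeed, $g\ge3w^2/4$ where $|x-z|\le w/2$, and $g\le-5w^2/4$ on the two outer intervals where $3w/2<|x-z|<2w$. If (A.2) fails, then $\tilde\theta-\theta$ is positive somewhere in the central interval and negative somewhere in each outer interval. It therefore vanishes at two points $a<b$ of $I$ and is positive somewhere between them.

Exchange the two functions on $[a,b]$. The new functions belong to $H^1$, and the sum of the two criteria is unchanged. Both new functions are thus minimizers, which contradicts the maximality of $\theta$. This proves the claim.

Fix an integer $\nu$ and a number $\gamma>0$. Under $P_\beta$, call $I$ *good* if $\hat\theta$ is the largest minimizer and $\int_I|\hat\theta-\theta_\beta|<\gamma w^3/4$. Let $p(\beta)$ be the probability of this event. Let $u$ be the coefficient vector of $g$, so that $|u|\le3$.

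Consider the parameters $\beta+k\gamma u$ for $0\le k<\nu$. On $I$, their regression functions differ from $\theta_\beta$ by at most $3\nu\gamma w^2$. By A.3, the squared Hellinger distance between the error law and its shift by $t$ is at most $Ct^2$. Given the design, the law of the responses in $I$ is therefore within total variation distance $C\nu\gamma w^2\sqrt{n_I}$ of its law under $P_\beta$, where $n_I$ counts the design points in $I$. Since $En_I\le Cnw$ and $nw^5=1$, the expected distance is at most $C\nu\gamma$.

We can thus couple the $\nu$ data sets, with a common design, so that all have the same responses in $I$ except with probability $C\nu^2\gamma$. When these responses agree, (A.2) shows that $I$ is good for at most one data set. Consequently,
$$\frac1\nu\sum_{k<\nu}p(\beta+k\gamma u)\le\frac1\nu+C\nu^2\gamma.$$
Integrating against $\pi$ gives
$$\int p(\beta)\pi(\beta)\,d\beta\le\frac1\nu+C\nu^2\gamma+\sup_{|v|\le3\nu\gamma}\|\pi(\cdot-v)-\pi\|_{L^1}=:\epsilon.$$
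This bound holds for every window. It can be made arbitrarily small by taking first $\nu$ large and then $\gamma$ small.

Suppose that $\hat\theta$ is the largest minimizer and $\|\hat\theta-\theta_\beta\|_{L^1}\le\gamma w^2/128$. Then at most $1/(32w)\le N/2$ windows fail to be good, for large $n$. By Markov's inequality, this event has averaged probability at most $2\epsilon$. Assumption A.4 and dominated convergence now give the limit.

For the last assertion, suppose that the exceptional set has positive measure. Taking $\pi$ supported on it contradicts the limit, again by dominated convergence. □

## Appendix B: Proofs of the propositions in Section 5

We begin with the fact that lets a label pass across the indices in $Z$. It fails for $m=1$, where $Q$ is tridiagonal.

**Lemma B.1.** *Let $A$ be the principal submatrix of $Q$ on the indices outside $Z$. There is a diagonal matrix $D$ such that $A-D$ is positive semidefinite, with kernel spanned by a vector $\xi$ that has no zero coordinate.*

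**Proof.** Let $(Et)_l$ be the divided difference of $t$ at $x_l,\dots,x_{l+m}$. For any interpolant $\theta$ of $t$, it equals $\int B_l\theta^{(m)}$, where $B_l$ is a suitably normalized B-spline of degree $m-1$. Hence $Q=E^TG^{-1}E$, where $G$ is the positive definite Gram matrix of the $B_l$.

All minors of a B-spline collocation matrix are nonnegative (Karlin, 1968; de Boor, 1976). By the integral form of the Cauchy–Binet formula, the same holds for $G$. Cramer's rule then gives $(-1)^{l+l'}(G^{-1})_{ll'}\ge0$. The coefficients of a divided difference alternate in sign, so
$$(-1)^{i+k}Q_{ik}=\sum_{l,l'}|E_{li}|\,|(G^{-1})_{ll'}|\,|E_{l'k}|.$$
This is positive when $|i-k|\le m$, because some term with $l=l'$ is positive. Successive indices outside $Z$ differ by at most $2\le m$. The graph of nonzero off-diagonal entries of $A$ is therefore connected.

Separate the first index by writing
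$$A=\begin{pmatrix}\alpha&b^T\\ b&A'\end{pmatrix}.$$
For diagonal $D'$ with $A'-D'$ positive definite, put
$$\xi=\big(1,\,-(A'-D')^{-1}b\big),\qquad D=\operatorname{diag}\big(\alpha-b^T(A'-D')^{-1}b,\ D'\big).$$
The Schur complement in $A-D$ vanishes. Hence $A-D$ is positive semidefinite, with kernel spanned by $\xi$.

Each $\xi_i$ is a rational function of $D'$, and it suffices to show that none is identically zero. Take a shortest path in the graph from the first index to $i$. Keep the diagonal entries of $A'-D'$ on this path fixed and large, and let the others tend to $+\infty$. The limiting linear system is tridiagonal. Thus $\xi_i$ tends, up to sign, to the product of the entries of $A$ along the path divided by a positive determinant. This limit is nonzero. □

**Proof of Proposition 5.1.** Extend $\xi$ by zero on $Z$, and write $D_i$ for the diagonal entries of $D$. Let $w^a$ be the vector of values of $W_a$. Let $\theta_a$ be the natural interpolant of
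$$t^a=w^a+\tau a\xi,\qquad a=1,\dots,M.$$
For small $\tau>0$ and $i\notin Z$, the numbers $t_i^1,\dots,t_i^M$ are distinct. On $\mathcal A_i=\{t_i^a:a\le M\}$, we can therefore define
$$V_i^\circ(t_i^a)=-2\tau a\xi_i(Qw^a)_i-\tau^2D_i(a\xi_i)^2\quad(i\notin Z),\qquad V_i^\circ=0\quad(i\in Z).$$
Put $\Phi^\circ(t)=t^TQt+\sum_iV_i^\circ(t_i)$ on the finite set $\mathcal A=\prod_i\mathcal A_i$.

Any $t\in\mathcal A$ has the form $w+\tau y$, where $w_i=w_i^{a_i}$ and $y_i=a_i\xi_i$ for some labels $a_i$. If $w$ is not the vector of values of a member of $\mathcal W$, then $w^TQw>J_0$ by (S1). There are finitely many choices of labels, so for small $\tau$ we have $\Phi^\circ(t)>J_0$ in all such cases.

Otherwise, (S2) gives $(Qw)_i=(Qw^{a_i})_i$ for $i\notin Z$. The terms linear in $\tau$ then cancel, leaving
$$\Phi^\circ(t)=J_0+\tau^2y^T(A-D)y,$$
where $y$ is restricted to the indices outside $Z$. By Lemma B.1 this is at least $J_0$, with equality exactly when all labels outside $Z$ have a common value $a$. In that case $w=w^a$ by (S3). Thus $t^1,\dots,t^M$ are the only minimizers of $\Phi^\circ$. Since $\mathcal A$ is finite, there is $c_*\in(0,1]$ with
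$$\Phi^\circ(t)\ge J_0+c_*\min_a|t-t^a|_1,\qquad t\in\mathcal A.$$

Now define
$$V_i(u)=\min_{b\in\mathcal A_i}\{V_i^\circ(b)+\Gamma|u-b|\},\qquad\Gamma=1+2\max_{b\in\mathcal A}\max_i|(Qb)_i|.$$
Let $t$ be the vector of values of any $\theta\in H^m$, and let $b_i$ attain the minimum that defines $V_i(t_i)$. Since $J(\theta)\ge t^TQt\ge b^TQb+2(Qb)^T(t-b)$,
$$\Phi(\theta)\ge\Phi^\circ(b)+|t-b|_1\ge J_0+c_*\min_a|t-t^a|_1.$$
Finally, $\Phi(\theta_a)\le\Phi^\circ(t^a)=J_0$. □

In the rest of this appendix, constants depend only on $m$, and in Lemma B.3 also on the polynomial $p$. In conditions such as $\theta(x)\in\pm T(x)+2\mathbb Z$, the sign and the integer may vary with $x$.

**Lemma B.2.** *There is $\delta_1\in(0,1)$ with the following property. Let $\mathcal X\subset[0,1]$ be a finite set containing $0$ and $1$, with gaps at most $\delta_1$. There is a spline $T$ with knots in $\mathcal X$ and $J(T)\le C$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and increases strictly in between.*

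*Moreover, suppose that $\theta\in H^m(0,1)$ satisfies $\theta(x)\in\pm T(x)+2\mathbb Z$ on $\mathcal X$, and that its values at neighbouring points of $\mathcal X$ differ by at most $\delta_1$. Then $J(\theta)\ge J(T)$, with equality only if $\theta=\pm T+2k$ for one sign and one integer $k$.*

**Proof.** Choose $s_k\in\mathcal X$ within $\delta_1$ of $k/(2m+1)$, for $1\le k\le2m$. Let $S_1$ be the distribution function of the B-spline density with knots $s_1,\dots,s_{2m}$. Let $S_2$ be the one with knots $0,s_1,\dots,s_{2m-2},1$. The knots are uniformly separated, so the derivatives of both functions up to order $2m-1$ are bounded, and $c\le S_2\le1-c$ on $[s_1,s_{2m}]$.

Put $T=(1-\epsilon)S_1+\epsilon S_2$. The jumps of $T^{(2m-1)}$ at $0$ and $1$ are at most $C_1\epsilon$ in absolute value, where $C_1\ge1$. Fix $\epsilon=1/(8C_1)$, and take $\delta_1<2c\epsilon$.

On $\mathcal X\cap[s_1,s_{2m}]$, the permitted values are at distance at least $c\epsilon$ from $\mathbb Z$. The values of $\theta$ there must therefore stay between the same two consecutive integers. Each such unit interval contains exactly one permitted value at each point. After replacing $\theta$ by $\pm(\theta-2k)$, we may assume that $v=\theta-T$ vanishes at $s_1,\dots,s_{2m}$.

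Rolle's theorem gives $\|v\|_{sup}^2\le J(v)$. Since $v(0)$ and $v(1)$ are integers, each has absolute value at most $J(v)$. By (5.1), $|J(T,v)|\le2C_1\epsilon J(v)$, and hence
$$J(\theta)\ge J(T)+J(v)/2.$$
Equality with $J(T)$ forces $v=0$. □

**Proof of Proposition 5.2.** Put $\eta=C_0\delta^\kappa$, with $C_0$ to be fixed below. For small $\delta$, both $\eta$ and $\delta/\eta$ are small. Choose design points $x_1=z_0<\dots<z_N=x_n$ with $\eta/4\le z_j-z_{j-1}\le\eta$, and let $Z$ be the set of their indices. Let $T_j$ be the spline of Lemma B.2 for the design points in $[z_{j-1},z_j]$, rescaled to that interval.

Let $\mathcal W$ consist of those functions
$$W=\eta\Big(2k+\sum_{j=1}^N\sigma_jT_j\Big),\qquad k\in\mathbb Z,\quad\sigma_j\in\{-1,1\},$$
that satisfy $\|W\|_{sup}\le2$. The supports of the $T_j^{(m)}$ do not overlap, so every member has penalty
$$J_0=\eta^2\sum_jJ(T_j)\le C\eta^{2-2m}.$$
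At a design point inside $(z_{j-1},z_j)$, the number $W/\eta-(j-1)$ is congruent to $\sigma_jT_j$ modulo $2$. Since $0<T_j<1$ there, the value of $W$ determines both $\sigma_j$ and $W(z_{j-1})$. This proves (S2) and (S3).

For (S1), let $\theta$ take permitted values and satisfy $J(\theta)\le J_0$. Apply (5.2) with $B=2$ on intervals of length $h=\eta^{(2m-2)/(2m-1)}$. This gives $\|\theta'\|_{sup}\le C/h$, so
$$|\theta(x_{i+1})-\theta(x_i)|/\eta\le C\delta\eta^{-1/\kappa}=CC_0^{-1/\kappa}.$$
Fix $C_0$ so that this is at most $\delta_1$.

Lemma B.2 now applies to $\theta/\eta-(j-1)$ on each $[z_{j-1},z_j]$. Summing gives $J(\theta)\ge J_0$. Equality must hold on every interval, and $\theta^{(m)}$ must vanish outside $[x_1,x_n]$. Since $\theta\in C^{m-1}$, it follows that $\theta\in\mathcal W$.

To approximate $g$, choose $k$ with $|2k\eta-g(z_0)|\le\eta$. Then choose each $\sigma_j$ so that the step moves towards $g(z_j)$. By induction, $|W(z_j)-g(z_j)|\le\eta$ for all $j$. Monotonicity of the steps gives $\|W\|_{sup}\le2$ and $\|W-g\|_{sup}\le2\eta$. □

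For equispaced designs, we replace steps between constants by transitions between polynomials. The next lemma constructs the beginning of a transition.

**Lemma B.3.** *Let $p$ be a polynomial with $p^{(m)}=1$. For every large integer $K$, there is a spline $U$ with integer knots in $[0,K]$ such that $U=0$ on $(-\infty,0]$ and $U=p$ on $[K,\infty)$. It has knots other than $0$, and is nonzero at each of them. Moreover, $U$ is the unique minimizer of*
$$\mathcal E(u)=\int_0^K(u^{(m)})^2-2u^{(m-1)}(K)$$
*among all $u\in H^m(0,K)$ with $|u(i)|=|U(i)|$ for $i=0,\dots,K$.*

**Proof.** Let $\chi$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$. Put
$$F(x)=\{1-\chi(x/K)\}K^{1-m}x^{2m-1}+\chi(x/K)p(x).$$

We use a standard quasi-interpolant $\mathcal S$ with integer knots (Lyche and Schumaker, 1975). Each B-spline coefficient of $\mathcal SF$ is a fixed finite combination of nearby values of $F$, and $\mathcal S$ reproduces polynomials of degree less than $2m$. Subtracting a Taylor polynomial shows that, for $k\le m$,
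$$|(\mathcal SF-F)^{(k)}(x)|\le C\sup_{|y-x|\le C}|F^{(m)}(y)|.$$
The right side is bounded on $[0,K]$, uniformly in $K$.

Let $U=(\mathcal SF)1_{(0,\infty)}$. For large $K$, it equals $K^{1-m}x^{2m-1}$ on $[0,K/3]$ and $p$ on $[K-1,\infty)$. Thus $U$ is a spline with knots in $\{0\}\cup[K/3,K]$, and at least one knot lies in $[K/3,K]$. Also,
$$\int_0^K(U^{(m)})^2\le CK,\qquad|U|\le CK^m\ \text{on }[0,K],\qquad U\ge cK^m\ \text{on }[K/3,K].$$
Finally, $U^{(m-1)}(K)=K+O(1)$, so $\mathcal E(U)\le CK$.

Suppose that $u$ is admissible and $\mathcal E(u)\le\mathcal E(U)$. A divided difference at $m$ integers that are at least $K/(2m)$ apart shows that $|u^{(m-1)}|\le CK$ at some point. Hence
$$|u^{(m-1)}(K)|\le CK+\{KJ(u)\}^{1/2},$$
and it follows that $J(u)\le CK$. By (5.2), $|u'|\le CK^{m-1}$. For large $K$, the values of $u$ at the integers in $[K/3,K]$ must therefore have a common sign $\sigma$.

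The function $v=u-\sigma U$ vanishes at these integers and at $0$, and hence at every knot of $U$. Integration by parts on $[0,K]$ leaves one boundary term: $J(U,v)=v^{(m-1)}(K)$.

If $\sigma=1$, then $\mathcal E(u)=\mathcal E(U)+J(v)$, which forces $v=0$. If $\sigma=-1$, then
$$\mathcal E(u)-\mathcal E(U)=4U^{(m-1)}(K)+J(v)-4v^{(m-1)}(K).$$
Since $v$ vanishes at the last $m$ integers of $[0,K]$, Rolle's theorem gives $|v^{(m-1)}(K)|\le\{mJ(v)\}^{1/2}$. The right side is thus at least $4K-C>0$, a contradiction. □

Let $\Lambda$ be the lattice of polynomials of degree less than $m$ that take integer values on $\mathbb Z$. The polynomials $\binom xk$, $0\le k<m$, form a basis. Hence $P^{(m-1)}$ is an integer for every $P\in\Lambda$. The lattice is invariant under integer translations.

**Lemma B.4.** *There are an integer $L\ge2$, a polynomial $q\in L\Lambda$ with $q^{(m-1)}=L$, and a spline $T$ with integer knots in $[0,L]$, such that $T=0$ on $(-\infty,0]$, $T=q$ on $[L,\infty)$, and:*

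*(a) $T$ has knots in $(0,L)$, and $T(i)\notin L\mathbb Z$ at each such knot $i$;*

*(b) if $\theta\in H^m(0,L)$ and $\theta(i)\in\pm T(i)+2L\mathbb Z$ for $i=0,\dots,L$, then $J(\theta)\ge J(T)$, with equality only if $\theta=\pm T+P$ for one sign and one $P\in2L\Lambda$.*

**Proof.** Let $p(x)=\int_0^x\binom y{m-1}dy$. Apply Lemma B.3, with a common $K$, to $p(x)$ and to $(-1)^mp(-x)$. Call the resulting splines $U$ and $U^*$, and keep $K$ fixed from now on.

Put $q(x)=p(x)-p(x-L)$, so that $q^{(m-1)}=L$. The polynomial $p$ has rational coefficients and $p'\in\Lambda$. Taylor's formula therefore gives $q/L\in\Lambda$ whenever $L$ is a multiple of a suitable fixed integer. For a large such $L$, define
$$T(x)=\begin{cases}U(x),&x\le L-K,\\ q(x)+(-1)^mU^*(L-x),&x\ge K.\end{cases}$$
Both expressions equal $p$ on $[K,L-K]$. Property (a) holds once $L$ exceeds the suprema of $|U|$ and $|U^*|$ on $[0,K]$.

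For (b), suppose that $J(\theta)\le J(T)$, and note that $J(T)\le L+C$. For $0\le i\le K$, write $\theta(i)=2Lk_i\pm U(i)$ with $k_i\in\mathbb Z$. The $m$th differences of $\theta$ at the integers are at most $J(\theta)^{1/2}=O(\sqrt L)$ in absolute value. For large $L$, the $m$th differences of the integers $k_i$ must vanish, so the $k_i$ are values of a member of $\Lambda$.

The same argument applies to $\theta-q$ at the right end, since $2q\in2L\Lambda$. Thus there are $P,P^*\in2L\Lambda$ such that
$$\theta=P+u\ \text{ on }[0,K],\qquad\theta=P^*+q+(-1)^mu^*(L-\cdot)\ \text{ on }[L-K,L],$$
where $u$ and $u^*$ are admissible in Lemma B.3 for $U$ and $U^*$ respectively.

The constant $(P^*+q-P)^{(m-1)}$ equals $lL$ for an odd integer $l$. Replacing $\theta$ by $-\theta$ changes the sign of $l$, so we may assume that $l\ge1$. Apply the identity $y^2=(y-1)^2+2y-1$ to $y=\theta^{(m)}$ on $[K,L-K]$. This gives
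$$J(\theta)=\mathcal E(u)+\mathcal E(u^*)+\int_K^{L-K}(\theta^{(m)}-1)^2+(2l-1)L+2K.$$
By Lemma B.3, $T$ minimizes each term on the right. Hence $J(\theta)\ge J(T)$. Equality forces $\theta^{(m)}=T^{(m)}$ on $[0,L]$ and $u=U$, so $\theta=T+P$. □

**Proof of Proposition 5.3.** The scaffold properties are unchanged by rescaling either axis. We may therefore work on $[0,n]$ with design $1,\dots,n$. Put $z_j=jL$ and $N=\lfloor n/L\rfloor-1$, and let $Z=\{z_1,\dots,z_N\}$. Let $\mathcal W$ consist of the natural splines
$$W=P+\sum_{j=1}^{N-1}\sigma_jT(\cdot-z_j),\qquad P\in2L\Lambda,\quad\sigma_j\in\{-1,1\}. \tag{B.1}$$
All of them have penalty $J_0=(N-1)J(T)$.

*The scaffold properties.* Put $q_j=\sum_{k<j}q(\cdot-z_k)$. On $[z_j,z_{j+1}]$,
$$W-q_j\in\sigma_jT(\cdot-z_j)+2L\Lambda.$$
By Lemma B.4(a), the value of $W$ at an interior knot of $T(\cdot-z_j)$ determines $\sigma_j$, and hence the jump there. At the remaining points outside $Z$, the jump is zero. This proves (S2). The values outside $Z$ determine all the signs, and then $P$, which proves (S3).

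If $\theta$ takes permitted values, apply Lemma B.4(b) to $\theta-q_j$ on each $[z_j,z_{j+1}]$. Summing gives $J(\theta)\ge J_0$. If equality holds, then $\theta^{(m)}$ agrees everywhere with the $m$th derivative of a function (B.1), and we can choose $P$ so that the two functions agree on $[z_1,z_2]$. Hence $\theta\in\mathcal W$, which proves (S1).

*Approximation.* We show that there is $\gamma>0$ with the following property. If $\|G^{(m)}\|_{sup}\le\gamma$ on $[0,n]$, then some $W\in\mathcal W$ satisfies $\|(W-G)^{(k)}\|_{sup}\le C$ for all $k\le m$. Taking $G(x)=\gamma n^mg(x/n)$ and rescaling then proves the proposition.

Extend $G$ beyond $n$ by its Taylor polynomial of degree $m-1$, and temporarily allow infinitely many terms in (B.1). We choose the signs in blocks of $R$. Put $H=RL$, and define
$$[v]_z=\big(H^{k-m}v^{(k)}(z)\big)_{0\le k<m},\qquad a_l=[q]_{lL},\quad1\le l\le R.$$
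Since $q^{(m-1)}=L$,
$$Ra_l=\Big(\frac{(l/R)^{m-1-k}}{(m-1-k)!}\Big)_{0\le k<m}+O(1/R).$$
Thus $|a_l|\le C/R$. By Riemann approximation, $\sum_l|\psi^Ta_l|\ge c|\psi|$ for all $\psi\in\mathbb R^m$ when $R$ is large. The convex set $\{\sum_ly_la_l:y\in[-1,1]^R\}$ therefore contains the ball of radius $c$, where $c$ does not depend on $R$.

Let $z$ be the start of a block. Write $\varsigma_1,\dots,\varsigma_R$ for the signs in the block, listed from right to left. Taylor's formula gives
$$[W-G]_{z+H}=\Pi[W-G]_z+\sum_l\varsigma_la_l+\zeta,\qquad|\zeta|\le\sqrt m\,\gamma.$$
Here $\Pi$ is the triangular matrix with entries $1/(k'-k)!$ for $k'\ge k$, and $\zeta$ does not depend on the signs.

Since $2L\Lambda$ has full rank, we can choose $P$ with $|[P-G]_{z_1}|\le C_2/R$, where $C_2$ does not depend on $R$. Enlarge $C_2$ so that also $m\max_l|a_l|\le C_2/R$. Now fix $R$ large and $\gamma$ small, so that
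$$\|\Pi\|C_2/R+\sqrt m\,\gamma\le c.$$

Suppose that $|[W-G]_z|\le C_2/R$. Then the polytope
$$\Big\{y\in[-1,1]^R:\ \sum_ly_la_l=-\Pi[W-G]_z-\zeta\Big\}$$
is nonempty. An extreme point of it has at most $m$ coordinates in $(-1,1)$. Round these to the nearest signs, and use the result as $(\varsigma_l)$. This gives
$$|[W-G]_{z+H}|\le m\max_l|a_l|\le C_2/R,$$
so the bound propagates through all blocks.

The block length is now fixed, and $(W-G)^{(m)}$ is bounded. All derivatives of $W-G$ up to order $m$ are therefore bounded on $[0,n]$. Finally, delete the terms with $j\ge N$. Since $n-z_N<2L$, this changes those derivatives by at most a constant on $[0,n]$. □
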